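# On the Landscape of Sparse Linear Networks: A Proof Along One Path

Claude

*Autonomous unpublished manuscript*

**Abstract**

A pruned linear network with scalar output has no spurious local minimum, whatever its depth, widths, sparsity pattern and training data. We give a short proof of this known theorem. We perturb the weights along one input–output path with two scalar parameters and read off one coefficient of a polynomial. The proof needs no Hessian, no induction on depth, no case distinction and no removal of useless nodes, and it applies to every convex differentiable loss. We also examine a companion claim about networks with a sparse first layer and orthogonal data. We show that it fails at depth three, and we prove it under a stronger width condition.

## 1 Introduction

Pruning makes a neural network cheaper by fixing many of its weights at zero. It also removes directions along which the loss could have decreased, so it may create bad local minima. Linear networks are a natural place to study this effect. Dense ones have no bad local minima under squared loss, so any that appear are caused by sparsity.

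The paper *On the Landscape of Sparse Linear Networks* (Anonymous), hereafter SLN, studies this question. Its main theorem (Theorem 6 there, with Theorem 1 as the two-layer case) says that pruning creates no bad local minimum when the output is scalar. The proof in SLN has three stages. It first discards useless nodes and connections. It then treats two layers through the Hessian, separating zero from nonzero output weights. Finally it inducts on depth, with another case split in which the inductive hypothesis is applied again at perturbed points.

We replace these stages by one matrix identity. Our contributions are as follows:

- First, we prove the scalar-output theorem in full (Theorem 1). The proof takes one derivative in one real variable and relies on no earlier landscape result.
- Second, we revisit the statements of SLN on vector outputs. Its Theorem 7, on a sparse first layer with orthogonal data, is false as stated (Theorem 4). We prove a corrected version that contains its Theorem 2 (Theorem 2). We also record a six-weight example that gives its Theorem 5 (Theorem 3).

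Section 2 contains the main proof, followed by the non-scalar results, on which it does not depend. Section 3 gives the counterexample and Section 4 concludes. The proof of Theorem 2 is in Appendix A.

### 1.1 Related Work

**Dense linear networks.** The absence of bad local minima goes back to Baldi & Hornik (1989) for two layers and Kawaguchi (2016) for any depth. Lejay et al. (2026) give a recent treatment without Hessians. The closest method to ours is that of Laurent & von Brecht (2018), developed further by Zhang (2019). They locate a critical layer, make rank-one perturbations that preserve the product of the weights, and use stationarity at the perturbed points. Kawaguchi et al. (2019) formulate the use of output-preserving perturbations as a general principle. We borrow this idea, which also underlies the inductive step of SLN. The perturbations of Laurent & von Brecht come from singular vectors and need not respect a sparsity pattern. Our contribution is to place the perturbation on an initial segment of one path, chosen so that all layers are handled at once.

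**Sparse linear networks.** Lin et al. (2022) show that deep sparse linear networks with scalar output have no spurious valleys. That property does not by itself exclude non-strict bad local minima. The proof in SLN is the only earlier proof we know of the statement about local minima. Le et al. (2023) study two-factor matrix approximation with fixed supports, and give conditions for both the absence and the presence of spurious minima.

## 2 Landscape of Deep Sparse Linear Networks

### 2.1 Preliminaries and Notation

Let $X\in\mathbb R^{n\times d_x}$ and $Y\in\mathbb R^{n\times d_y}$ be arbitrary. We write $X_i$ for the $i$-th column of $X$ and $\mathbf e_i$ for a standard basis vector of the appropriate size. Empty matrix products are identities. The objective is

$$\mathcal L(W)=\tfrac12\|Y-XW_1\cdots W_L\|_F^2,\qquad W_j\in\mathbb R^{d_{j-1}\times d_j},\quad d_0=d_x,\quad d_L=d_y. \tag{1}$$

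In each $W_j$, a prescribed set of entries is fixed at zero. The other entries, called *connections*, are free real variables. Local and global minima are taken with respect to these variables.

A *path* is a sequence $i_0,\dots,i_L$ such that $(i_{j-1},i_j)$ is a connection of $W_j$ for every $j$. Input $i$ is *connected* if some path starts at $i$. If input $i$ is not connected, then row $i$ of $W_1\cdots W_L$ is zero for every choice of weights.

### 2.2 Scalar Case

**Theorem 1** *Let $d_y=1$. For all depths, widths, sparsity patterns and data, each local minimizer of $\mathcal L$ is a global minimizer.*

Proof: Let $W$ be a local minimizer, and put $\boldsymbol\beta=W_1\cdots W_L$ and $\mathbf r=Y-X\boldsymbol\beta$. Every output of the network lies in the span of the columns $X_i$ of the connected inputs. By Pythagoras' theorem, it suffices to show that $\mathbf r^TX_i=0$ for each connected input $i$.

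Fix a path $i=i_0,\dots,i_L$ and let $E_j=\mathbf e_{i_{j-1}}\mathbf e_{i_j}^T$. Let $k\ge1$ be the smallest index with $E_kW_{k+1}\cdots W_L\ne\mathbf 0$. It exists because $E_L\neq\mathbf 0$. Since $d_y=1$, this product equals $c\,\mathbf e_{i_{k-1}}$ for a scalar $c\ne0$.

Add $t$ to the first $k-1$ weights of the path and $s$ to the $k$-th. With $P(t)=(W_1+tE_1)\cdots(W_{k-1}+tE_{k-1})$, the product of the weights becomes

$$P(t)\,(W_k+sE_k)\,W_{k+1}\cdots W_L=\boldsymbol\beta+sc\,P(t)\,\mathbf e_{i_{k-1}}. \tag{2}$$

Indeed, in the expansion of $P(t)W_k\cdots W_L$, every term other than $\boldsymbol\beta$ ends in a factor $E_jW_{j+1}\cdots W_L=\mathbf 0$ with $j<k$.

The perturbed loss is therefore $\frac12\|\mathbf r-sc\,XP(t)\mathbf e_{i_{k-1}}\|^2$, which equals $\mathcal L(W)$ at $s=0$ for every $t$. So for each small $t$ it has a local minimum at $s=0$, and differentiating in $s$ gives

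$$\mathbf r^TXP(t)\,\mathbf e_{i_{k-1}}=0.$$

The left side is a polynomial in $t$ that vanishes on an interval, so all its coefficients are zero. Its coefficient of $t^{k-1}$ is $\mathbf r^TXE_1\cdots E_{k-1}\mathbf e_{i_{k-1}}=\mathbf r^TX_i$. □

In words, we follow the path until it first reaches a node that influences the output. The weights before the last step can be changed at no cost, and changing them carries the feature $X_i$ to a place where the gradient detects it.

**Other losses.** The same proof covers $f(W_1\cdots W_L)$ for any convex differentiable $f:\mathbb R^{d_x}\to\mathbb R$. Eq. (2) gives $\nabla f(\boldsymbol\beta)^TP(t)\mathbf e_{i_{k-1}}=0$ for small $t$, so $\partial_if(\boldsymbol\beta)=0$ for every connected input $i$. By convexity, $\boldsymbol\beta$ minimizes $f$ over all vectors supported on the connected inputs.

### 2.3 Non-scalar Case with Dense Later Layers

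Now let $d_y$ be arbitrary and $L\ge2$, and suppose that only $W_1$ is pruned. Let $X_{-i}$ consist of the columns of $X$ that have a connection to node $i$ of the first hidden layer.

**Theorem 2** *Suppose that $X_{-i}^TX_{-j}=\mathbf 0$ whenever $i\ne j$, and that $d_j>d_1+d_y$ for $2\le j\le L-1$. Then each local minimizer of $\mathcal L$ is a global minimizer.*

For $L=2$ the width condition is empty, so we recover Theorem 2 of SLN without its rank assumption on $X$. The proof, given in Appendix A, uses a perturbation of the same form as Eq. (2).

### 2.4 General Case with $d_y\ge2$

Theorem 1 does not extend to any larger output dimension. SLN shows this for $d_y\ge3$. For completeness we give a smaller example, for which we claim no novelty. The support pattern is that of Le et al. (2023, Theorem 4.19), and SLN uses the same AM–GM step.

**Theorem 3** *For every $d_y\ge2$, some two-layer sparse linear network has a spurious local minimizer that is a global minimizer of a sub-network.*

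Proof: For $d_y=2$, take $X=I_2$, $Y=\operatorname{diag}(2,1)$ and

$$W_1=\begin{pmatrix}w_1&u\\ w_2&0\end{pmatrix},\qquad W_2=\begin{pmatrix}a_1&a_2\\ v&0\end{pmatrix}.$$

Whenever $|w_1a_1|\ge1$,

$$2\mathcal L\ \ge\ (w_1a_2)^2+(w_2a_1)^2+(1-w_2a_2)^2\ \ge\ 2|w_2a_2|+(1-w_2a_2)^2\ \ge\ 1.$$

The point with $w_1=2$, $a_1=1$ and all other weights zero has $2\mathcal L=1$, so it is a local minimizer. It is a global minimizer of the sub-network without $w_2$ and $a_2$, on which $2\mathcal L\ge1$. However, $(u,v,w_2,a_2)=(2,1,1,1)$ with $w_1=a_1=0$ gives $\mathcal L=0$.

For $d_y>2$, take $X=I_{d_y}$ and $Y=\operatorname{diag}(2,1,\dots,1)$. Join each new input to the matching output through its own hidden node, and set the new weights to $1$. They contribute separate nonnegative terms to the loss, which vanish at this choice. □

## 3 Bad Local Minimum with Sparse First Layer

Theorem 7 of SLN asserts the conclusion of Theorem 2 for $X$ and $Y$ of full column rank, with the width condition weakened to $d_j\ge\min\{d_1,d_y\}$ for all $j\geq 1$. The following example satisfies all of these hypotheses.

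**Theorem 4** *There is a network of widths $(d_0,d_1,d_2,d_3)=(4,2,2,3)$, pruned only in its first layer, with $X=I_4$, $X_{-1}^TX_{-2}=\mathbf 0$ and $Y$ of full column rank, that has a spurious local minimizer.*

Proof: In the first hidden layer, connect node 1 to inputs 1, 2 and node 2 to inputs 3, 4, with weight vectors $\mathbf w_1,\mathbf w_2\in\mathbb R^2$. Let

$$Y=\begin{pmatrix}Z_1\\ Z_2\end{pmatrix},\qquad Z_1=\begin{pmatrix}1&0&0\\0&0&2\end{pmatrix},\qquad Z_2=\begin{pmatrix}4&0&0\\0&1&0\end{pmatrix}.$$

If $\mathbf b_1^T,\mathbf b_2^T$ are the rows of $W_2W_3$, then $2\mathcal L=\sum_{i=1}^2\|Z_i-\mathbf w_i\mathbf b_i^T\|_F^2$. Consider the point

$$\mathbf w_1=\begin{pmatrix}1\\0\end{pmatrix},\quad \mathbf w_2=\begin{pmatrix}4\\0\end{pmatrix},\quad W_2=\begin{pmatrix}1&0\\1&0\end{pmatrix},\quad W_3=\begin{pmatrix}1&0&0\\0&1&0\end{pmatrix}. \tag{3}$$

Here $\mathbf b_1^T=\mathbf b_2^T=(1,0,0)$ and $2\mathcal L=5$.

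Near this point, $\mathbf b_i^T$ is a nonzero multiple of $(1,p_i,q_i)$ with $p_i,q_i$ small. Both rows lie in the row space of $W_3$, which is a plane $\{(x,y,z):z=\mu x+\lambda y\}$ with $\mu,\lambda$ small. Hence $q_1=q_2+\lambda p_1-\lambda p_2$. Choose a neighborhood on which $\lambda^2\le\frac1{12}$ and $N_i:=1+p_i^2+q_i^2\le\frac43$. By Cauchy–Schwarz,

$$3q_1^2\le 9\left(q_2^2+\lambda^2p_1^2+\lambda^2p_2^2\right)\le\tfrac34\left(p_1^2+p_2^2+12q_2^2\right).$$

Using $\min_{\mathbf w}\|Z-\mathbf w\mathbf b^T\|_F^2=\|Z\|_F^2-\|Z\mathbf b\|^2/\|\mathbf b\|^2$, we obtain on this neighborhood

$$\begin{aligned}2\mathcal L&\ge 5-\frac{1+4q_1^2}{N_1}+17-\frac{16+p_2^2}{N_2}
=5+\frac{p_1^2-3q_1^2}{N_1}+\frac{15p_2^2+16q_2^2}{N_2}\\
&\ge 5+\tfrac34\left(p_1^2+15p_2^2+16q_2^2\right)-3q_1^2\ \ge\ 5.\end{aligned}$$

So the point (3) is a local minimizer. It is not global, because $2\mathcal L=2$ at

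$$\mathbf w_1=\begin{pmatrix}0\\2\end{pmatrix},\quad \mathbf w_2=\begin{pmatrix}4\\0\end{pmatrix},\quad W_2=I_2,\quad W_3=\begin{pmatrix}0&0&1\\1&0&0\end{pmatrix}.\qquad\square$$

The gap in SLN follows its Eq. (21), where local minimality is transferred from the deep problem to the two-layer one. This step needs small changes of $W_2\cdots W_L$ to be realizable by small changes of the factors, a property known as local openness (Nouiehed & Razaviyayn, 2018). It fails at the point (3), where $q_1$ cannot move while $p_1,p_2,q_2$ stay at zero. Laurent & von Brecht (2018) already observed that factorization can turn a saddle point into a local minimizer in this way.

## 4 Discussion

The scalar-output theorem follows from the identity (2), applied to one path for each connected input. The hypothesis $d_y=1$ makes the influence of a node on the output a single number $c$, which can be cancelled when it is nonzero. With several outputs this influence is a vector, and the argument controls the residual only along that vector. Theorem 3 shows that bad minima can then occur.

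For a sparse first layer with orthogonal data, depth itself can create bad minima, while sufficiently wide later layers exclude them. We do not claim that the width bound in Theorem 2 is optimal, and we leave the exact threshold open.

## References

Anonymous. On the landscape of sparse linear networks. Manuscript under double-blind review.

Pierre Baldi and Kurt Hornik. Neural networks and principal component analysis: Learning from examples without local minima. *Neural Networks*, 2(1):53–58, 1989.

Kenji Kawaguchi. Deep learning without poor local minima. In *Advances in Neural Information Processing Systems*, pp. 586–594, 2016.

Kenji Kawaguchi, Jiaoyang Huang, and Leslie Pack Kaelbling. Every local minimum value is the global minimum value of induced model in non-convex machine learning. *arXiv preprint arXiv:1904.03673*, 2019.

Thomas Laurent and James von Brecht. Deep linear networks with arbitrary loss: All local minima are global. In *International Conference on Machine Learning*, pp. 2902–2907, 2018.

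Quoc-Tung Le, Elisa Riccietti, and Rémi Gribonval. Spurious valleys, NP-hardness, and tractability of sparse matrix factorization with fixed support. *SIAM Journal on Matrix Analysis and Applications*, 2023. arXiv:2112.00386.

Antoine Lejay, Lionel Lenotre, and Saïd Toubra. The thalweg and the loss landscape of deep linear networks without Hessians. *arXiv preprint arXiv:2611.26671*, 2026.

Dachao Lin, Ruoyu Sun, and Zhihua Zhang. On the landscape of one-hidden-layer sparse networks and beyond. *Artificial Intelligence*, 2022. arXiv:2009.07439.

Maher Nouiehed and Meisam Razaviyayn. Learning deep models: Critical points and local openness. *arXiv preprint arXiv:1803.02968*, 2018.

Li Zhang. Depth creates no more spurious local minima. *arXiv preprint arXiv:1901.09827*, 2019.

## A Missing Proof for Section 2

### A.1 Proof of Theorem 2

Proof: Let $V_i$ be the column space of $X_{-i}$, and let $Z_i$ be obtained by projecting the columns of $Y$ orthogonally onto $V_i$. Let $\mathbf h_i\in V_i$ be the $i$-th column of $XW_1$, and let $\mathbf b_i^T$ be the $i$-th row of $B=W_2\cdots W_L$. Since the spaces $V_i$ are mutually orthogonal,

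$$2\mathcal L=\text{const}+\sum_{i=1}^{d_1}g_i(\mathbf h_i,\mathbf b_i),\qquad g_i(\mathbf h,\mathbf b)=\|\mathbf h\|^2\|\mathbf b\|^2-2\mathbf h^TZ_i\mathbf b.$$

If $\sigma_i$ is the largest singular value of $Z_i$, then $g_i(\mathbf h,\mathbf b)\ge(\|\mathbf h\|\|\mathbf b\|-\sigma_i)^2-\sigma_i^2\ge-\sigma_i^2$ everywhere. Fix a local minimizer $W$ and an index $i$. It suffices to show that $g_i(\mathbf h_i,\mathbf b_i)=-\sigma_i^2$.

**Each block can be moved alone.** We claim that for any $\mathbf u\in V_i$ and $\mathbf v\in\mathbb R^{d_y}$, the function

$$\phi(\alpha,\gamma)=g_i(\mathbf h_i+\alpha\mathbf u,\ \mathbf b_i+\gamma\mathbf v)$$

has a local minimum at the origin. For $2\le j\le L-1$, the width condition provides a unit vector $\mathbf z_j\in\mathbb R^{d_j}$ satisfying the $d_1+d_y$ linear equations

$$W_2\cdots W_j\mathbf z_j=\mathbf 0,\qquad \mathbf z_j^TW_{j+1}\cdots W_L=\mathbf 0. \tag{4}$$

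Put $\mathbf z_1=\mathbf e_i$, $\mathbf z_L=\mathbf v$, $F_j=\mathbf z_{j-1}\mathbf z_j^T$ and $Q(t)=(W_3+tF_3)\cdots(W_L+tF_L)$, and expand $Q(t)$. The first equation in (4) gives $W_2Q(t)=B$. The second kills every term of $\mathbf z_2^TQ(t)$ that ends in $W_L$. Hence $\mathbf z_2^TQ(t)=q(t)\mathbf v^T$ for a monic polynomial $q$ of degree $L-2$, with $q=1$ when $L=2$. Thus

$$(W_2+sF_2)\,Q(t)=B+s\,q(t)\,\mathbf e_i\mathbf v^T.$$

Fix a small $t$ with $q(t)\ne0$. Varying $s$ moves $\mathbf b_i$ along $\mathbf v$, and varying the $i$-th column of $W_1$ moves $\mathbf h_i$ along $\mathbf u$. The other blocks stay fixed, which proves the claim.

**Each block is optimal.** This step is the classical rank-one argument (cf. Baldi & Hornik, 1989). We drop the index $i$ and put $\rho=\|\mathbf h\|\|\mathbf b\|$. Stationarity of $\phi$ for all $\mathbf u\in V$ and all $\mathbf v$, together with $Z\mathbf b\in V$, gives

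$$Z\mathbf b=\|\mathbf b\|^2\mathbf h,\qquad Z^T\mathbf h=\|\mathbf h\|^2\mathbf b.$$

Hence $g(\mathbf h,\mathbf b)=-\rho^2$, so $\rho\le\sigma$. Also $Z^TZ\mathbf b=\rho^2\mathbf b$ and $ZZ^T\mathbf h=\rho^2\mathbf h$.

Suppose $\rho<\sigma$, and take unit vectors $\mathbf u\in V$ and $\mathbf v$ with $Z\mathbf v=\sigma\mathbf u$ and $Z^T\mathbf u=\sigma\mathbf v$. Distinct eigenspaces of a symmetric matrix are orthogonal, so $\mathbf h\perp\mathbf u$ and $\mathbf b\perp\mathbf v$. Therefore

$$\phi(\alpha,\gamma)-\phi(0,0)=\|\mathbf b\|^2\alpha^2-2\sigma\alpha\gamma+\|\mathbf h\|^2\gamma^2+\alpha^2\gamma^2.$$

The quadratic part has determinant $\rho^2-\sigma^2<0$, so it is indefinite, contradicting the claim. Thus $\rho=\sigma$ and $g(\mathbf h,\mathbf b)=-\sigma^2$. □
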